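# Moment Competition Sets the Statistical-Query Cost of Training Best-of-N Rewards When Incorrect Responses Are Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-N sampling succeeds when the reward tail of correct responses beats that of incorrect responses. We ask what it costs to train a reward with this property. We assume that incorrect responses have standard Gaussian features in $\mathbb R^d$, that correct responses have an arbitrary feature distribution, and that Pass@1 is a constant at most $1/2$. The budget $n$ tends to infinity with $\log n=d^{o(1)}$. Training uses $\exp(d^{o(1)})$ statistical queries of accuracy $m^{-1/2}$, which may involve short lists of responses and Best-of-N winners.

Suppose some linear reward has error $n^{-\gamma}$. We prove that, in the worst case, training a reward of any form with error exponent $\gamma'\in(0,\gamma]$ takes
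$$m=d^{(\kappa(\gamma-\gamma')+o(1))\log n},$$
where $\kappa$ is an explicit decreasing function with $\kappa(0)=1$. In particular, $m=d^{\log n}$ suffices to match every error exponent of a linear reward, in quasi-polynomial time. With $m=d^{b\log n}$ and $b<1$, there are instances on which a linear reward has accuracy tending to one and the trained reward is asymptotically no better than a single sample.

## 1 Introduction

Language models solve more problems when they are given more computation at inference time. In Best-of-N (BoN) sampling, the model generates $n$ responses and a reward model chooses one. With a perfect verifier, the error on a given problem falls exponentially in $n$ (Brown et al., 2024). With a learned reward it can fall slowly or even rise, which is known as reward hacking (Gao et al., 2023).

Yano, Ishibashi and Oyamada (2026) trace both behaviors to a competition between the upper reward tails of correct and incorrect responses. For Gaussian scores with standard deviations $\sigma_c>\sigma_w$, the error is $n^{-\gamma+o(1)}$ with $\gamma=\sigma_c^2/\sigma_w^2-1$. If correct scores have the larger mean but the smaller variance, BoN is eventually hacked. They observe this second pattern in about 71% of their instances, and they stress the need to optimize the right tail.

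Their analysis takes the reward as given. It leaves open whether training can optimize the right tail. If the features of a response already contain a direction that wins the tail competition, how hard is it to obtain a reward that scales as well?

We answer this question at the level of exponents for statistical-query training, where expectations are known to accuracy $m^{-1/2}$. We assume Gaussian features for incorrect responses, a constant Pass@1 at most $1/2$, and $\log n=d^{o(1)}$. For Gaussian scores, two moments decide the tail competition. When the correct responses are arbitrary, a trainer may need moments of order $\log n$, and each order multiplies $m$ by $d$.

Under these assumptions, we make three contributions.

- We determine the worst-case trade-off between training cost and the BoN error exponent. The leading cost exponent depends only on how much of the linear reward's exponent is given up (Theorem 1).
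- We prove the lower bound for rewards of any form. It allows pairwise and short listwise losses, and repeated retraining on BoN winners (Theorem 2).
- We give a matching trainer. Its output competes with every linear reward at every budget up to $n$, and its guarantee persists when more samples are drawn (Theorem 3).

## 2 Reward Training in Verifiable Problems

### 2.1 Setting

A response has a feature vector $X\in\mathbb R^d$ and a label $Y\in\{0,1\}$, where $Y=1$ means correct. Responses are independent and satisfy
$$\Pr(Y=1)=p,\qquad X\mid Y=0\sim G:=\mathcal N(0,I_d),\qquad X\mid Y=1\sim P .$$
Here $p\in(0,1/2]$ is a known constant. The *instance* $P$ is an arbitrary unknown distribution. These laws are shared across problems, so a reward trained on labeled problems applies to new ones.

A reward is any measurable $r:\mathbb R^d\to\mathbb R$. Let $\mathcal E_k(r)=\mathcal E_k(r;P)$ be the probability that the highest-scoring of $k$ responses is incorrect, with ties broken uniformly. The benchmark is the best linear head,
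$$\mathcal E_k^{\rm lin}:=\inf_{|v|=1}\mathcal E_k(x\mapsto v\cdot x).$$

Throughout, $L:=\log n$, and all asymptotic statements refer to
$$n\to\infty,\qquad L=d^{o(1)}. \tag{1}$$
This includes every growing budget that is at most polynomial in $d$. Implied constants may depend on the fixed parameters of a statement, but not on $P$.

### 2.2 Training by Statistical Queries

We extend the statistical query model of Kearns (1998) to the data used in reward training. A *query* specifies rewards $r_1,\dots,r_s$, budgets $k_1,\dots,k_s$, and a $[0,1]$-valued function $f$ of $s$ labeled responses. The responses are independent, and the $i$th is the winner of Best-of-$k_i$ under $r_i$. A query is *plain* if $s=k_1=1$.

A *valid answer* is any number within $m^{-1/2}$ of $\mathbb E f$. We call $m$ the *effective sample size*, because an average over $m$ examples has this accuracy.

A trainer is a randomized algorithm that makes adaptive queries and returns a reward $\hat r$. It is *feasible* if it makes at most $\exp(d^{o(1)})$ queries, all with $s\le d^{o(1)}$ and $k_i\le d^{o(L)}$. The last condition allows every budget polynomial in $n$ and $d$.

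The model covers gradient methods, for any architecture, that rely only on bounded gradients being accurate to $m^{-1/2}$. For example, a Bradley–Terry loss has $s=2$. Retraining on the outputs of the current reward has $k_i>1$.

Without computational limits, $d\,n^{O(1)}$ responses suffice to find a linear head within any fixed inverse power of $n$ of the best. Let $F_v$ be the distribution function of $v\cdot X$, and let $\varphi$ be the standard normal density. The head $v$ has error $n(1-p)\int F_v^{n-1}\varphi$, and by the VC inequality $O(d/\epsilon^2)$ responses estimate all the $F_v$ within $\epsilon$. The costs below are therefore computational.

## 3 Moment Competition

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. A distribution with the same first $2j$ moments as $\mathcal N(0,1)$ has mass at most $1/\sum_{i\le j}h_i(t)^2$ at a point $t$. This quantity, the Christoffel function, measures how much of a tail low-order moments can miss.

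For $0<b\le T$, define
$$I(b,T):=\int_0^b\operatorname{arcosh}\sqrt{T/x}\,dx=b\operatorname{arcosh}\sqrt{T/b}+T-\sqrt{T(T-b)} .$$
The function $I$ is continuous, strictly increasing in each argument, and homogeneous of degree one. Also $I(T,T)=T$.

**Lemma 1 (Hermite growth).** *Suppose $2j/L\to b$ and $t/\sqrt{2L}\to\sqrt T$, where $0<b<T$. Then $h_j(t)^2$ and $\sum_{i\le j}h_i(t)^2$ both equal $n^{I(b,T)+o(1)}$. Moreover, for every $j\ge1$, the function $h_j$ is increasing on $[2\sqrt j,\infty)$ and satisfies $h_j(y)\ge(y/(2\sqrt j))^j$ there.*

This is a weak form of the Plancherel–Rotach asymptotics (Szegő, 1975). Appendix A.2 gives a short proof.

BoN needs only a fraction of about $1/n$ of the correct responses to reach the top. Suppose they reach $t=\sqrt{2(1+g)L}$, where the incorrect tail is about $n^{-1-g}$. They then win the tail competition by a factor $n^g$. Lemma 1 suggests that moments of order $bL$ reveal them exactly when $I(b,1+g)>1$. For $g\ge0$, we therefore define $\kappa(g)\in(0,1]$ by
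$$I(\kappa(g),\,1+g)=1. \tag{2}$$
This function is continuous and strictly decreasing.

| $g$ | 0 | 0.1 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|---|
| $\kappa(g)$, rounded | 1 | 0.82 | 0.64 | 0.56 | 0.48 | 0.34 |

## 4 Scaling Law

**Theorem 1 (Training cost of an error exponent).** *Assume the setting of Section 2, including (1). Fix $0<\gamma'\le\gamma$ and $b>0$, and let $m=d^{b\log n}$. Consider the instances with $\mathcal E_n^{\rm lin}\le n^{-\gamma}$.*

**(i) Attainable phase.** *Suppose $b\ge\kappa(\gamma-\gamma')$. For every fixed $\epsilon>0$, some feasible trainer achieves*
$$\mathcal E_k(\hat r)\le n^{-\gamma'+\epsilon}\quad\text{for all }k\ge n$$
*with probability $1-o(1)$, on every such instance and for all valid answers.*

**(ii) Unattainable phase.** *Suppose $b<\kappa(\gamma-\gamma')$. There is an $\epsilon>0$ such that every feasible trainer, on some such instance and for some valid answers, has $\mathcal E_n(\hat r)>n^{-\gamma'+\epsilon}$ with probability $1-o(1)$.*

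**(iii) No-gain phase.** *If moreover $b<\kappa(\gamma)$, the conclusion of (ii) can be strengthened to $\mathcal E_n(\hat r)=1-p+o(1)$.*

The proof is in Appendix A.3.

Taking $\gamma'=\gamma$ shows that $m=d^{\log n}$ matches every exponent, however large. For any $b<1$, part (iii) with small $\gamma$ gives instances on which training gains nothing. If $m$ is polynomial in $d$ and $n$, part (iii) applies for every $\gamma$.

**Example: Gaussian distribution.** Let $P=\mathcal N(\mu,\Sigma)$. A unit head $v$ with $v^\top\Sigma v>1$ has exponent $v^\top\Sigma v-1$, by the law of Yano et al. (2026). The top eigenvector of $\Sigma$ then has the best exponent, so second moments suffice. Theorem 1 shows that this depends on the correct responses being Gaussian too.

The lower bounds come from the following result, which hides a winning tail next to an arbitrary visible feature.

**Theorem 2 (Hidden tails).** *Assume the setting of Section 2, including (1). Fix $g>0$ and $0<b<\kappa(g)$. There is a $\delta>0$ such that, for large $n$, there are distributions $Q_v$ on $\mathbb R^{d-1}$, indexed by unit vectors $v$, with the following properties.*

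*(a) $Q_v\big(v\cdot x\ge\sqrt{2(1+g)L}\big)\ge n^{-1+\delta}$.*

*(b) Let $P^{\rm vis}$ be any distribution on $\mathbb R$, possibly depending on $n$. Put*
$$P_v=P^{\rm vis}\otimes Q_v,\qquad P_0=P^{\rm vis}\otimes\mathcal N(0,I_{d-1}).$$
*For every feasible trainer with $m\le d^{bL}$ and every $K=d^{o(L)}$, there are a vector $v$ and valid answers for $P_v$ such that, with probability $1-o(1)$,*
$$|\mathcal E_k(\hat r;P_v)-\mathcal E_k(\hat r;P_0)|\le d^{-bL/2}\quad\text{for all }k\le K .$$

See Appendix A.4 for the proof.

**Example: Gaussian distribution.** Take $P^{\rm vis}=\mathcal N(\mu,\sigma^2)$ with fixed $\mu>0$ and $0<\sigma<1$. Under $P_0$, every linear head with positive weight on the first coordinate satisfies the hacking condition of Yano et al. (2026). Since $dP_0/dG$ is bounded, no reward has accuracy approaching one. The trained reward follows these same curves under $P_v$, up to budget $K$. Yet under $P_v$ the head $(0,v)$ has error at most $n^{-g}$. Thus the Gaussian hacking pattern can come from the limits of training, even when the features are adequate.

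## 5 Tail Retraining

The trainer repeatedly looks for a region in which correct responses greatly outnumber incorrect ones. It keeps a linear head $u$ and examines the correct responses in one band of scores. If the band already has the desired likelihood ratio, it is kept. Otherwise, in a suitable band, a competition with margin about $n^g$ remains orthogonal to $u$. Moments of order just above $\kappa(g)L$ reveal it and improve $u$. This is why the cost depends only on $\gamma-\gamma'$.

Fix $g,\Gamma>0$ and $b>\kappa(g)$. Choose $b_0$ with $\kappa(g)<b_0<\min(b,1)$, and set
$$j=\lceil b_0L/2\rceil,\quad \omega=\lceil(\Gamma+2)L\rceil,\quad \alpha=\frac1{nL},\quad i_0=\lceil L^{2/3}\rceil,\quad J=\lceil\Gamma\log_2n\rceil .$$
For a multi-index $a$, let $h_a(x)=\prod_i h_{a_i}(x_i)$, and define the feature vector
$$\chi(x)=\big(\omega^{-|a|/2}h_a(x)\big)_{1\le|a|\le2j}.$$
Let $\psi$ be the concave function with $\psi(0)=0$ and $\psi'(z)=\min(1,(4-z)_+)$. Hats on probabilities denote query estimates.

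**Outer loop.** Start with $U=\emptyset$, and write $\mu(A):=P(A\setminus U)$. Go through the levels $\Lambda=2^J,2^{J-1},\dots,1$. At level $\Lambda$, a tested set $A$ is *accepted* if
$$\hat\mu(A)\ge\tfrac34\max\big(\alpha,\Lambda\hat G(A)\big).$$
A *search* consists of $\lceil\exp(L^{18})\rceil$ runs, described below. When a set $A$ is accepted, put $\hat r=\Lambda$ on $A\setminus U$, add $A$ to $U$, and begin a new search. When a whole search accepts nothing, move to the next level. At the end, put $\hat r=0$ outside $U$.

**One run.** Start from any unit vector $u$, and perform $\lceil9L^{12}\rceil$ rounds of the following steps.

1. Choose $i\in\{0,\dots,i_0\}$ uniformly. Let $S=\{i\le|u\cdot x|<i+1\}$, with no upper limit if $i=i_0$. Test $S$. Abandon the run if $\hat\mu(S)<2\alpha$.
2. Let $\mu_S$ be the restriction of $\mu/\mu(S)$ to $S\cap\{|x|^2\le4d\}$. Run gradient ascent from $\beta=0$ on
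$$V(\beta)=\int\psi(\beta\cdot\chi)\,d\mu_S-\tfrac72|\beta|^2$$
until the estimated gradient has norm below 2. Test $O=\{\beta\cdot\chi>3\}\cup\{|x|^2>4d\}$.
3. Let $\nu=\psi'(\beta\cdot\chi)\,\mu_S$, and choose $\ell\in\{2,4,\dots,2j\}$ uniformly. Estimate the symmetric tensor $\mathbf T_\ell$ defined by
$$\langle\mathbf T_\ell,e^{\otimes\ell}\rangle=\int h_\ell(e\cdot x)\,d\nu\qquad(|e|=1).$$
Restrict the estimate to $u^\perp$. Contract it with $\ell-1$ fresh standard Gaussian vectors to obtain $w\in u^\perp$.
4. Abandon the run if $w=0$. Otherwise replace $u$ by $\sqrt{1-\zeta^2}\,u+\zeta w/|w|$, where $\zeta=L^{-6}/2$.

**Theorem 3 (Guarantee for tail retraining).** *Assume the setting of Section 2, including (1). Fix $g,\Gamma>0$ and $b>\kappa(g)$. Tail retraining can be implemented with plain queries and $m=d^{bL}$. Its running time and number of queries are $d^{O(L)}\exp(L^{O(1)})$, so it is feasible. For every $P$ and all valid answers, with probability $1-o(1)$,*
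$$\mathcal E_{k'}(\hat r)\le C\big(Ln^g\,\mathcal E_k^{\rm lin}+n^{-\Gamma}\big)\qquad\text{for all }1\le k\le n\text{ and }k'\ge k,$$
*where $C$ depends only on $p$ and $\Gamma$.*

The proof is in Appendices A.5–A.7. The benchmark may choose its budget $k\le n$ in hindsight, so it includes linear heads stopped at their best budget before hacking begins. Answering each query with fresh labeled responses gives an ordinary learning algorithm, quasi-polynomial in $d$ and $n$.

## 6 Related Work

**Analysis of Best-of-N sampling.** Rakhsha et al. (2025) express the success of BoN as a comparison of two maxima, and Yano et al. (2026) derive phases and rates from this comparison. Dorner et al. (2025) describe BoN accuracy through the verifier's ROC curve. Huang et al. (2025) and Di et al. (2025) design selection rules that are optimal for a given reward error. These works fix the reward. Pukdee et al. (2026) study the targets and sample complexity of reward learning from BoN preference data. Our question concerns the computational cost of obtaining a given BoN exponent.

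**Learning biased halfspaces.** The closest algorithms are those of Diakonikolas et al. (2022) for Massart noise and of Diakonikolas, Ren and Zarifis (2024) for reliable learning. For halfspaces of bias $\alpha$, the latter obtain upper and statistical-query lower bounds whose dependence on the dimension is $d^{\Theta(\log(1/\alpha))}$. Our random walk follows their design of conditioning on a band, extracting a direction from Hermite tensors, and taking a small step.

Both papers assume a Gaussian overall feature distribution and leave the constant in the exponent undetermined. Here one class is arbitrary, the guarantee is multiplicative in the BoN error, and the constant is identified along the whole trade-off. Step 2 is a form of polynomial filtering (Diakonikolas, Kane and Stewart, 2018). Random contraction is a standard tool in tensor decomposition (e.g., Ma et al., 2016).

**Statistical-query lower bounds.** Hiding a direction by moment matching and Gauss quadrature is due to Diakonikolas, Kane and Stewart (2017), whose 2018 paper hides a rare cluster by moment matching. Joshi et al. (2025) show that removing radial information makes single-index models harder for statistical queries. We use this idea to reach the sharp constant. The combination of the Funk–Hecke formula with spherical hypercontractivity follows Klartag and Regev (2011). The passage from single responses to lists is related to Feldman and Ghazi (2017).

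## 7 Conclusion

For Gaussian incorrect features, constant Pass@1 at most $1/2$, and $\log n=d^{o(1)}$, we determined the worst-case statistical-query cost of training a reward for BoN. Giving up $g$ in the exponent of a linear head requires moments of order $\kappa(g)\log n$, and an effective sample size of $d^{(\kappa(g)+o(1))\log n}$. Features can therefore support a good scaling law that no trainer with polynomial effective sample size attains.

**Limitations and Future Work.** The law is a worst case over the correct responses. We have run no experiments and do not claim that real features resemble the hard instances. The lower bound concerns statistical queries, and algorithms outside that model may need fewer raw examples. The trainer establishes the exponent but is not practical, and its output is not linear. Non-Gaussian incorrect features, distributions that vary across problems, and vanishing Pass@1 remain open.

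## A Proofs

Inequalities involving $n$ are asserted for all sufficiently large $n$. Tensor norms are Frobenius norms. By (1), both $n^{O(1)}$ and $L^{O(L)}$ are $d^{o(L)}$.

### A.1 Standard Facts

**(F1) Hermite identities.** We have $h_i=He_i/\sqrt{i!}$, $He_{i+1}=yHe_i-iHe_{i-1}$, and $h_i'=\sqrt i\,h_{i-1}$. For a unit vector $e$ and $0<\theta<1$,
$$h_j^2=\sum_{i=0}^j\binom ji\binom{2i}i^{1/2}h_{2i},\qquad h_\ell(e\cdot x)=\sum_{|a|=\ell}\binom\ell a^{1/2}e^ah_a(x),$$
$$\sum_a\theta^{|a|}h_a(x)^2=(1-\theta^2)^{-d/2}e^{\theta|x|^2/(1+\theta)} .$$

**(F2) Gaussian hypercontractivity** (Nelson, 1973). If $q\ge2$ and $0\le\theta\le(q-1)^{-1/2}$, then $\|\sum_a\theta^{|a|}\beta_ah_a\|_{L^q(G)}\le|\beta|$. In particular, a polynomial $f$ of degree at most $\ell$ satisfies $\mathbb Ef^4\le9^\ell(\mathbb Ef^2)^2$.

**(F3) Spherical harmonics** (Müller, 1966; Beckner, 1992). Let $\Theta$ be uniform on $S^{D-1}$, and let $f_\ell$ be a spherical harmonic of degree $\ell$. For bounded $\phi$ and unit $v$,
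$$\mathbb E[f_\ell(\Theta)\phi(v\cdot\Theta)]=f_\ell(v)\,\mathbb E[\mathsf P_\ell(\Theta_1)\phi(\Theta_1)] .$$
Here $\mathsf P_\ell(y)=\mathbb E(y+\mathrm i\sqrt{1-y^2}\,W)^\ell$ is a polynomial of degree $\ell$, and $W$ is one coordinate of a uniform point on $S^{D-2}$. Also $\|f_\ell\|_q\le(q-1)^{\ell/2}\|f_\ell\|_2$ for $q\ge2$.

**(F4) Gauss quadrature** (Chihara, 1978). Let $\mathcal J$ be a linear functional with $\mathcal J(f^2)>0$ for all nonzero real polynomials $f$ of degree at most $j$. There are distinct real nodes $z_1,\dots,z_j$ and weights $\lambda_i>0$ such that $\mathcal J(f)=\sum_i\lambda_if(z_i)$ whenever $\deg f<2j$.

**(F5) Mean estimation** (Feldman, Guzmán and Vempala, 2017). The mean of a random vector in the unit ball of $\mathbb R^N$ can be estimated to Euclidean error $O(\tau)$, in polynomial time, from $2N$ plain queries of accuracy $\tau$. The method uses a fixed Kashin frame, which can be drawn at random once, with failure probability $o(1)$ as $N\to\infty$.

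### A.2 Lemma 1

*Proof.* Let $y\ge2\sqrt j$. For $0\le i\le j$, put $a_i=(y+\sqrt{y^2-4i})/2$. These numbers decrease in $i$, lie in $[y/2,y]$, and satisfy $a_i=y-i/a_i$.

The ratios $\rho_i=He_{i+1}(y)/He_i(y)$ satisfy $\rho_0=a_0$ and $\rho_i=y-i/\rho_{i-1}$. By induction, $\rho_i\ge a_i$. Since
$$h_j(y)=\prod_{i<j}\frac{\rho_i}{\sqrt{i+1}},$$
we get $h_j(y)\ge(y/(2\sqrt j))^j$ and $1=h_0(y)\le\dots\le h_j(y)$. Also $h_j'(y)=\sqrt j\,h_{j-1}(y)>0$.

Now take $y=t$, and let $\theta=4j/t^2\to b/T<1$. The differences $e_i=\rho_i-a_i$ satisfy $e_0=0$ and
$$e_i=\frac{i(\rho_{i-1}-a_i)}{a_i\rho_{i-1}}\le\theta\,(e_{i-1}+a_{i-1}-a_i).$$
Summing gives $\sum_{i<j}e_i\le\frac\theta{1-\theta}\cdot\frac t2$, so $\sum_{i<j}\log(\rho_i/a_i)=O(1)$. Because $\log(a_i/\sqrt i)=\operatorname{arcosh}(t/(2\sqrt i))$,
$$\log h_j(t)^2=2\sum_{i=1}^j\operatorname{arcosh}\frac t{2\sqrt i}+O(1)=(I(b,T)+o(1))L .$$
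The last step is a Riemann sum, of mesh $2/L$, for a monotone integrable function. Finally, $h_j(t)^2\le\sum_{i\le j}h_i(t)^2\le(j+1)h_j(t)^2$. ∎

### A.3 Theorem 1

*Proof, using Theorems 2 and 3.* For (i), apply Theorem 3 with $g=\gamma-\gamma'+\epsilon/2$, $\Gamma=\gamma$ and benchmark budget $n$. This is allowed because $\kappa(g)<\kappa(\gamma-\gamma')\le b$.

For (ii), choose $\epsilon\in(0,\gamma'/3)$ so that $g=\gamma-\gamma'+3\epsilon$ satisfies $b<\kappa(g)$. Put
$$t=\sqrt{2(1+g)L},\qquad z=\sqrt{2(\gamma'-2\epsilon)L},\qquad t_*=\sqrt{z^2+t^2}=\sqrt{2(1+\gamma+\epsilon)L}.$$
Apply Theorem 2 with $K=n$, taking $P^{\rm vis}$ to be $\mathcal N(0,1)$ conditioned on $[z,\infty)$.

Under $P_v$, the unit head $(z,tv)/t_*$ gives a correct response a score of at least $t_*$ with probability at least $n^{-1+\delta}$. BoN can fail only if no correct response reaches $t_*$ or some incorrect response does. Hence
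$$\mathcal E_n^{\rm lin}\le e^{-pn^\delta}+ne^{-t_*^2/2}\le n^{-\gamma}.$$

Under $P_0$, we have $dP_0/dG\le n^{\gamma'-2\epsilon+o(1)}$. Given all the features, each response is therefore incorrect with probability at least $n^{-\gamma'+2\epsilon-o(1)}$. This bounds $\mathcal E_n(r;P_0)$ from below for every $r$. Since $d^{-bL/2}$ is smaller than any fixed inverse power of $n$, Theorem 2(b) gives (ii).

For (iii), choose $g>\gamma$ with $b<\kappa(g)$, and take $P^{\rm vis}=\mathcal N(0,1)$. As above, the head $(0,v)$ has error at most $n^{-\gamma}$. Now $P_0=G$, so every reward has error $1-p$ under $P_0$. ∎

### A.4 Theorem 2

**Proof sketch.** We move mass to a distant point without changing moments of order below $2j$. We plant this change in the direction of $X$ and leave its length unchanged. Only spherical harmonics of degree at least $2j$ then respond, and for most $v$ they contribute roughly $d^{-j}$ to a query.

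*Proof.* Fix $b<b_1<\kappa(g)$ and $\eta>0$ with $(1-3\eta)b_1>b$. Put
$$D=d-1,\quad j=\lceil b_1L/2\rceil,\quad t=\sqrt{2(1+g)L},\quad M=\lceil d^\eta\rceil,\quad \varepsilon=d^{-(1-3\eta)j}.$$
Let $\lambda=1/\sum_{i\le j}h_i(t)^2$. By Lemma 1 and (2), $\lambda\ge72\,n^{-1+\delta}$ for some fixed $\delta>0$.

**Step 1: A perturbation with vanishing moments.** Let $R=\max(t,\sqrt{8(j+1)})$, so that $4\le R=O(\sqrt L)$. Let $\varphi_R=\varphi\mathbf 1_{[-R,R]}$. In this step, $\|\cdot\|$ is the $L^2(\varphi)$ norm.

If $\deg f\le j$, the Hermite recurrence gives $\|yf\|^2\le4(j+1)\|f\|^2$. Hence $\int f^2\varphi_R\ge\|f\|^2/2$. Cauchy–Schwarz gives $\lambda f(t)^2\le\|f\|^2$. The functional
$$\mathcal J(f)=\int f\varphi_R-\tfrac\lambda4f(t)$$
therefore satisfies $\mathcal J(f^2)\ge\|f\|^2/4$ for $\deg f\le j$.

Take nodes $z_i$ and weights $\lambda_i$ from (F4). If $f$ has degree $j-1$ and vanishes at all nodes except $z_i$, then $z_i=\mathcal J(yf^2)/\mathcal J(f^2)$. Since $|\mathcal J(yf^2)|\le\frac54R\|f\|^2$, we get $|z_i|\le5R$.

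The signed measure
$$\tfrac16\Big(\tfrac\lambda4\delta_t+\sum_i\lambda_i\delta_{z_i}-\varphi_R\Big)$$
annihilates all polynomials of degree below $2j$. Let $\xi$ be the density of its convolution with the uniform law on $[0,1/R]$. Then $\xi$ annihilates the same polynomials. It is supported in $[-6R,6R]$ and satisfies $\int|\xi|\le1$ and $\xi\le R$.

If $|y-y'|\le R$ and $0\le y'\le1/R$, then $\varphi(y-y')\le e^{1+1/32}\varphi(y)\le3\varphi(y)$. So the term of $\xi$ that comes from $\varphi_R$ is at least $-\varphi/2$.

**Step 2: The distributions $Q_v$.** For uniform $\Theta\in S^{D-1}$, let $\varphi_D(y)\propto(1-y^2/D)^{(D-3)/2}$ be the density of $\sqrt D\,\Theta_1$. Since $R^4=o(D)$, we have $\varphi_D\ge\varphi/2$ on $[-6R,6R]$. Thus $\varphi_D+\xi$ is a probability density, with mass at least $\lambda/24$ on $[t,\infty)$. The ratio $q=1+\xi/\varphi_D$ is at most some $q_{\max}=n^{O(1)}$.

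Let $Q_v$ be the law of $|Z|\Theta'$. Here $Z\sim\mathcal N(0,I_D)$, and $\Theta'$ is independent of $Z$ with density $q(\sqrt D\,v\cdot\theta)$ relative to the uniform law. Since $\Pr(|Z|\ge\sqrt D)\ge1/3$, we have $Q_v(v\cdot x\ge t)\ge\lambda/72$. This proves (a).

**Step 3: Plain queries.** Let $\mathcal D_v$ and $\mathcal D_0$ be the laws of $(X,Y)$ under $P_v$ and $P_0$. From now on, $v$ is uniform. We claim that every $[0,1]$-valued $f$ satisfies
$$\Pr_v\big(|\mathcal D_vf-\mathcal D_0f|>\varepsilon\big)\le2e^{-M}. \tag{3}$$

The laws differ only when $Y=1$. Integrating out the first coordinate and the radius reduces the claim to a $[0,1]$-valued function $\sum_\ell f_\ell$ on the sphere. By (F3), the difference is $p$ times
$$\sum_{\ell\ge2j}c_\ell f_\ell(v),\qquad c_\ell=\int\mathsf P_\ell(y/\sqrt D)\,\xi(y)\,dy .$$

Also by (F3), $|\mathsf P_\ell(y)|\le\mathbb E(y^2+(1-y^2)W^2)^{\ell/2}$, and this bound is nonincreasing in $\ell$. A standard normal variable is $W$ times an independent $\chi_{D-1}$ variable, so $\|W\|_\ell^2\le\ell/(D-1)$ for $\ell\ge2$. Minkowski's inequality and $R^2=o(M)$ now give
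$$|c_\ell|\le(3M/d)^{\min(\ell,M)/2}.$$

By the hypercontractive bound in (F3),
$$\Big\|\sum_{2j\le\ell\le M}c_\ell f_\ell\Big\|_M\le\sum_{\ell\ge2j}(3M^2/d)^{\ell/2}\le2(3M^2/d)^j\le\frac{\varepsilon}{2e}.$$
This part exceeds $\varepsilon/2$ in absolute value with probability at most $e^{-M}$. The remaining part has $L^2$ norm at most $(3M/d)^{M/2}$. Since $j=o(M)$, Chebyshev's inequality gives the same probability bound for it. This proves (3).

**Step 4: BoN winners.** Enlarge $K=d^{o(L)}$ so that it bounds all budgets used by the trainer. Fix a reward $r$ and a budget $k\le K$. Let $F_v$ be the distribution function of $r(X)$ under $\mathcal D_v$. Relative to $\mathcal D_v$, the law $\mathcal W_v$ of the labeled winner has density
$$w_v(x)=k\int_0^1\big[(1-y)F_v(r(x)-)+yF_v(r(x))\big]^{k-1}dy\le k .$$
Define $F_0$, $\mathcal W_0$ and $w_0$ in the same way.

Apply (3) to $fw_0/k$. Apply it also to the events $\{r<z\}$ and $\{r\le z\}$, where $z$ ranges over the $\varepsilon,2\varepsilon,\dots$ quantiles of $F_0$. Outside a set of $v$ of probability $O(e^{-M}/\varepsilon)$, we get $\sup|F_v-F_0|\le2\varepsilon$. Then $|w_v-w_0|\le2k^2\varepsilon$, and so
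$$|\mathcal W_vf-\mathcal W_0f|\le3K^2\varepsilon. \tag{4}$$

**Step 5: Lists.** For a query on $s$ winners, replace their laws by the null laws one at a time. Consider the $i$th replacement, and let $\mathbf y$ denote the other $s-1$ labeled responses. Their joint law is at most $(Kq_{\max})^s\,\mathcal D_0^{\otimes(s-1)}$. The replacement therefore changes the expectation by at most
$$3K^2\varepsilon+(Kq_{\max})^s\,\mathcal D_0^{\otimes(s-1)}\{\mathbf y:\ (4)\text{ fails for }f(\cdot,\mathbf y)\}.$$
By Fubini's theorem and Step 4, the second term has mean at most $\exp(-M+d^{o(1)})$ over $v$. By Markov's inequality, the total change is at most $4sK^2\varepsilon\le d^{-bL/2}$, except with probability $\exp(-M+d^{o(1)})$.

**Step 6: Adaptivity.** Fix the trainer's random seed, and run it with exact answers for $P_0$. This determines its queries and its output $\hat r$, independently of $v$. Add $K$ further queries, asking for the label of the winner under $\hat r$ at each budget $k\le K$.

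There are $\exp(d^{o(1)})$ queries in all. By Step 5, for all but an $o(1)$ fraction of $v$, their values under $P_v$ and $P_0$ all differ by at most $d^{-bL/2}$. Averaging over seeds gives a single $v$ for which this holds with probability $1-o(1)$ over the seed.

For this $v$, answer with the $P_0$ value whenever it is valid, and with the true value otherwise. This proves (b). ∎

### A.5 Lemma 2

**Lemma 2 (Random contraction).** *Let $\mathbf T\ne0$ be a symmetric tensor of order $\ell\ge2$. Suppose $\langle\mathbf T,e^{\otimes\ell}\rangle\ge R^{-\ell}\|\mathbf T\|$ for a unit vector $e$ and some $R\ge1$. Let $w=\mathbf T(Z_1,\dots,Z_{\ell-1},\cdot)$, where the $Z_i$ are independent standard Gaussian vectors. Then*
$$\Pr\Big(w\cdot e>\frac{|w|}{R\sqrt{2\ell}}\Big)\ge\exp(-O(\ell R^2)).$$

*Proof.* First let the $Z_i$ have law $\mathcal N(Re,I)$, whose second-moment matrix is $I+R^2ee^\top$. Put $b_i=R^{2i}\|\mathbf T(e^{\otimes i},\cdot)\|^2$. The hypothesis gives $b_\ell\ge b_0$. Expanding the second moments,
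$$\mathbb E|w|^2=\sum_{i=0}^{\ell-1}\binom{\ell-1}ib_i,\qquad R^2\,\mathbb E(w\cdot e)^2=\sum_{i=1}^{\ell}\binom{\ell-1}{i-1}b_i .$$
Since $\binom{\ell-1}{i-1}\ge\frac1\ell\binom{\ell-1}i$, it follows that $\mathbb E(w\cdot e)^2\ge\mathbb E|w|^2/(\ell R^2)$.

Let $\mathcal A=\{(w\cdot e)^2>|w|^2/(2\ell R^2)\}$. Then $\mathbb E[|w|^2\mathbf 1_{\mathcal A}]\ge\mathbb E|w|^2/(2\ell R^2)$. By (F2) and Minkowski's inequality, $\mathbb E|w|^4\le9^\ell(\mathbb E|w|^2)^2$. Cauchy–Schwarz gives $\Pr(\mathcal A)\ge9^{-\ell}(2\ell R^2)^{-2}$.

The likelihood ratio of the shifted law to the centered law has second moment $e^{(\ell-1)R^2}$. By Cauchy–Schwarz again, $\mathcal A$ has probability at least $\exp(-O(\ell R^2))$ under the centered law. Under that law, $w$ and $-w$ have the same distribution. ∎

### A.6 Lemma 3

Let $\tau=d^{-bL/2}$ be the query accuracy. Since $\Lambda\tau=o(\alpha)$, the acceptance rule has two properties:
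$$\mu(A)\ge\max(\alpha,\Lambda G(A))\ \Longrightarrow\ A\text{ is accepted when tested}, \tag{5}$$
$$A\text{ is accepted}\ \Longrightarrow\ \mu(A)\ge\tfrac12\max(\alpha,\Lambda G(A)). \tag{6}$$
Call a halfspace $H=\{v\cdot x\ge t\}$, with $|v|=1$, a *witness* if
$$\mu(H)\ge\max\Big(\frac1{4n},\ n^g\Lambda G(H)\Big).$$

**Lemma 3 (One run).** *Under the assumptions of Theorem 3, a run takes time $d^{O(L)}$. If a witness exists, the run accepts a set with probability at least $\exp(-O(L^{17}))$.*

**Proof sketch.** Consider a band that contains much of the witness. If the band is rejected, that part of the witness lies far out in a direction $e\perp u$. If $O$ is also rejected, most of it survives filtering. It then makes a Hermite moment along $e$ large, and Lemma 2 turns this moment into progress.

*Proof.* **Step 1: Estimation and filtering.** The last identity of (F1), with $\theta=1/d$, gives $|\chi(x)|\le B:=10d^j$ when $|x|^2\le4d$. Put
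$$\bar\chi(\beta)=\int\psi'(\beta\cdot\chi)\,\chi\,d\mu_S .$$
If the run is not abandoned, then $\mu(S)\ge\alpha$. By (F5) and one query for $\mu(S)$, we estimate $\bar\chi(\beta)$ within $O(B\tau/\alpha)$. Since $b>b_0$, this error is
$$d^{-\Omega(L)}\le\tfrac12(4j\omega)^{-j}. \tag{7}$$

The gradient $\nabla V=\bar\chi(\beta)-7\beta$ is $(B^2+7)$-Lipschitz. Use the step size $1/(B^2+7)$. While the estimated gradient has norm at least 2, each step raises $V$ by at least $1/(B^2+7)$. Since $V(0)=0$ and $V\le4$, the ascent stops after $O(B^2)$ steps, with $|\nabla V|\le3$. All vectors and tensors have $d^{O(L)}$ entries, so the time bound follows.

Because $z\psi'(z)\le4$, the final $\beta$ satisfies $7|\beta|^2\le4+3|\beta|$. Hence $|\beta|\le1$ and $|\bar\chi(\beta)|\le10$. By (F1),
$$\|\mathbf T_\ell\|^2=\sum_{|a|=\ell}\Big(\int h_a\,d\nu\Big)^2\le100\,\omega^\ell\qquad(1\le\ell\le2j). \tag{8}$$

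By (F2), $\|\beta\cdot\chi\|_{L^\omega(G)}\le1$. So $G(O)\le3^{-\omega}+e^{-d/2}\le\alpha/\Lambda$. By (5), either $O$ is accepted or $\mu(O)<\alpha$.

**Step 2: The remaining competition.** Let $H$ be a witness. If $n^g\Lambda G(H)<1/(4n)$, lower $t$ until equality holds, which leaves $H$ a witness. Thus $n^{-O(1)}\le G(H)\le n^{-g}$. It follows that $t=\Theta(\sqrt L)$ and $G(H)=n^{o(1)}e^{-t^2/2}$.

Consider a round with current head $u$. With probability at least $1/(i_0+1)$, the chosen band satisfies
$$\mu(S\cap H)\ge\frac{\mu(H)}{i_0+1}\ge4\alpha .$$
Assume this, and assume that neither $S$ nor $O$ is accepted. Put $\pi=\mu(S\cap H)/\mu(S)\in[4\alpha,1]$. By (5), $\mu(S)<\Lambda G(S)\le\Lambda e^{-i^2/2}$. Hence $\pi\ge n^{g-o(1)}e^{-(t^2-i^2)/2}$, that is,
$$\frac{t^2-i^2}2\ge\log\frac1\pi+(g-o(1))L. \tag{9}$$
In particular, $i<i_0$ and $z:=i+1\le t-1$.

Write $v=au+ce$, where $e\perp u$ is a unit vector and $c=\sqrt{1-a^2}$. On $S\cap H$, we have $c\,(e\cdot x)\ge t-|a|z\ge1$, so $c>0$. Cauchy–Schwarz gives $|a|z+c\sqrt{t^2-z^2}\le t$. So on $S\cap H$,
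$$e\cdot x\ge t_1:=\max\big(1/c,\ \sqrt{t^2-z^2}\big).$$
On $S\setminus O$, the measure $\nu$ equals $\mu/\mu(S)$. Since $\mu(O)<\alpha$,
$$\nu(e\cdot x\ge t_1)\ge\pi/2. \tag{10}$$

**Step 3: A large moment.** We claim that some $j'\le j$ satisfies
$$\int h_{j'}(e\cdot x)^2\,d\nu\ge2. \tag{11}$$
Otherwise, take a sequence of counterexamples with $n\to\infty$. Pass to a subsequence along which $\log(1/\pi)/L\to y\in[0,1]$ and $(t^2-z^2)/(2L)\to T<\infty$. By (9), $T\ge y+g$.

Put $\sigma=(y+g)/(1+g)$, so that $\sigma>0$ and $y\le\sigma\le1$. Let $j'=\lfloor\sigma j\rfloor$. Then $2j'/L\to\sigma b_0<T$, and
$$I(\sigma b_0,T)\ge I(\sigma b_0,\sigma(1+g))=\sigma I(b_0,1+g)>\sigma\ge y .$$
By Lemma 1 and (10), the integral in (11) tends to infinity. This contradiction proves the claim.

In the expansion of $h_{j'}^2$ in (F1), the constant term is 1 and the coefficient of $h_{2l}$ lies in $[0,(2j)^l]$. The measure $\nu$ has mass at most 1. So (11) forces some even $\ell\in[2,2j]$ to satisfy
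$$\langle\mathbf T_\ell,e^{\otimes\ell}\rangle\ge(4j)^{-\ell/2}.$$
Let $\hat{\mathbf T}$ be the estimate of $\mathbf T_\ell$, restricted to $u^\perp$. Restriction preserves the pairing with $e^{\otimes\ell}$ and does not increase the norm. By (7), (8) and $j\omega=O(L^2)$,
$$\langle\hat{\mathbf T},e^{\otimes\ell}\rangle\ge\tfrac12(4j)^{-\ell/2}\ge L^{-2\ell}\|\hat{\mathbf T}\|. \tag{12}$$

**Step 4: Progress.** The same expansion and (8) give
$$\int h_j(e\cdot x)^2\,d\nu\le1+10\sum_{l=1}^j(2j\omega)^l\le L^{3j}.$$
If $1/c\ge2\sqrt j$, then Lemma 1 and (10) imply $(\pi/2)(4jc^2)^{-j}\le L^{3j}$. Since $(2/\pi)^{1/j}=O(1)$, this gives $c^{-2}=O(L^4)$. So $c\ge L^{-3}$, and this also holds if $1/c<2\sqrt j$.

The round chooses an $\ell$ satisfying (12) with probability at least $1/j$. Lemma 2, with $R=L^2$, then gives $w\cdot e>L^{-3}|w|$ with probability at least $\exp(-O(L^5))$. In that case $v\cdot w/|w|\ge L^{-6}=2\zeta$, and the new head $u'$ satisfies
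$$u'\cdot v\ge(u\cdot v-\zeta^2)+2\zeta^2=u\cdot v+\tfrac14L^{-12}.$$

So, conditionally on the past, each round accepts a set or makes this gain with probability at least $\exp(-O(L^5))$. Since $|u\cdot v|\le1$, at most $8L^{12}$ consecutive gains are possible. Multiplying over the rounds proves the lemma. ∎

### A.7 Theorem 3

**Proof sketch.** When a level ends, no witness remains. A linear head can then reach uncovered correct responses only by admitting incorrect ones. This lets us compare the two errors level by level.

*Proof.* By (6), each acceptance adds at least $\alpha/2$ to $P(U)$. There are thus at most $2/\alpha+J+1$ searches, and Lemma 3 gives the time and query bounds. By (1), these are $\exp(d^{o(1)})$.

A search that starts with a witness accepts nothing with probability at most $\exp(-e^{L^{18}-O(L^{17})})$. So, with probability $1-o(1)$, no level ends while a witness exists. Assume this event.

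Let $U_\Lambda=\{\hat r\ge\Lambda\}$, which is the set $U$ at the end of level $\Lambda$. Every halfspace $H$ satisfies
$$P(H\setminus U_\Lambda)\le\max\Big(\frac1{4n},\ n^g\Lambda G(H)\Big). \tag{13}$$

**Error of a linear head.** Fix a unit vector $v$, a budget $k\le n$ and a level $\Lambda$. Choose $H=\{v\cdot x\ge t\}$ with $G(H)=1/(4kn^g\Lambda)$. By (13) and $p\le1/2$, a response lies outside $H$ with probability at least
$$1-pP(U_\Lambda)-\frac1{4k}\ge\big(1-pP(U_\Lambda)\big)\Big(1-\frac1{2k}\Big).$$
The head $v$ fails if exactly one response lies in $H$ and that response is incorrect. This event has probability at least $k(1-p)G(H)\cdot\frac12(1-pP(U_\Lambda))^k$. Taking the infimum over $v$,
$$\mathcal E_k^{\rm lin}\ge\frac{(1-pP(U_\Lambda))^k}{16\,n^g\Lambda}. \tag{14}$$

**Error of the trained reward.** By (6), $G(\hat r=\Lambda)\le2P(\hat r=\Lambda)/\Lambda$. Suppose the largest reward among $k'$ responses equals $\Lambda$. The winner is then distributed as a response conditioned on $\hat r=\Lambda$, so it is incorrect with probability at most $2/(p\Lambda)$. If the largest reward is 0, we use the trivial bound $1\le4/p$.

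The largest reward is below $\Lambda$ only if no response lies in $U_\Lambda$. For $k'\ge k$, this has probability at most $(1-pP(U_\Lambda))^k$. Charging each value below $2^J$ to the level just above it, and then using (14),
$$\mathcal E_{k'}(\hat r)\le\frac{2}{p\,2^J}+\sum_\Lambda\frac4{p\Lambda}\big(1-pP(U_\Lambda)\big)^k\le\frac2p\,n^{-\Gamma}+\frac{64}p\,(J+1)\,n^g\,\mathcal E_k^{\rm lin}.$$
Since $J+1=O(L)$, the theorem follows. ∎
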